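# What does it cost to cure overconfident Bayesian model probabilities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior model probabilities can be nearly certain of one model in one sample and of a rival in the next. We show that in Gaussian regression this can be cured within Bayesian inference, by adding a single model and leaving every original model, parameter prior and Bayes factor unchanged. We measure overconfidence by the worst-case sampling variance of the evidence against a hypothesis, and determine this index within a factor of four for arbitrary priors. For any $K$ linear models and any $L>2$, an explicit added model brings the index down to at most $L$, while the original models keep total prior probability at least $K^{-\lceil 2/(L-2)\rceil}$. The bound does not depend on the sample size, the model dimensions or the true mean. No expansion can improve the exponent beyond $2/(L-2)$, and for $L<2$ the cost can be exponential in the non-shared degrees of freedom. The cure extends to nonlinear models. Continuous model expansion with unchanged error variance cannot in general achieve a cost polynomial in $K$.

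**Significance.** The usual remedies for overconfident model probabilities replace Bayes' rule by something else. We prove that in Gaussian regression it is enough to complete the list of models, and we determine how much prior probability the missing model must receive.

---

Scientific model comparisons usually involve a short list of models, none of which is correct. Posterior probabilities on such a list can be extreme and yet fail to replicate. Yang and Zhu [1] established this asymptotically for equally misspecified models. Oelrich, Ding, Magnusson, Vehtari and Villani [2] documented it in macroeconomics and neuroscience and computed the sampling variance of the log Bayes factor for two linear regressions. Their formula points to three causes: dissimilar fits, degrees of freedom that the models do not share, and understated noise.

Most remedies change the rule of inference. Bagged posteriors [3] average over bootstrap samples, with asymptotic guarantees for a fixed number of models. Tempering [4] and stacking [5] replace the posterior weights. The inflated argmax [6] returns a set of models that is stable when one observation is deleted.

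A different remedy is suggested in [2], following Draper [7]. If overconfidence comes from gaps between the models, one should fill the gaps. It is also remarked in [2] that a sufficiently dense list is seldom affordable. This raises two questions, to which we know of no earlier answer. Can overconfidence always be removed by adding models? If so, how much prior probability must be taken from the models of interest?

We answer both for Gaussian regression. We i) characterize when a list of models with arbitrary priors is overconfident, ii) construct one extra model that removes the overconfidence in finite samples, and iii) prove lower bounds, valid for every expansion, that match the cost of this construction.

Several ingredients have precedents. An extra model representing doubt about the list was proposed in [8], to assess absolute fit. Our construction rewards disagreement between fitted values, as $Q$-aggregation does [9]. The closest result there is Bellec's dimension-free oracle inequality for affine estimators [10], which concerns estimation risk. Mathematically, our construction is a relative of the Lasry–Lions envelopes [11], and we bound its integral using Maurey's sampling argument [12]. All proofs are in the Appendix.

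## Background and motivation

### Bayesian model probabilities

Let $M_1,\dots,M_K$, $K\ge2$, have prior probabilities $w_k>0$. Each model states that

$$y=\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),\tag{1}$$

and places an arbitrary proper prior on $\mu\in\mathbb R^n$, possibly through other parameters. The unit error variance is a choice of scale, and a multivariate response can be stacked and whitened. Any likelihood $\mathcal N(a_\theta,\Sigma_\theta)$ with $\Sigma_\theta\succeq I$ is included by taking $\mu\mid\theta\sim\mathcal N(a_\theta,\Sigma_\theta-I)$.

Write $\phi$ for the density of $\varepsilon$, $m_k$ for the marginal likelihood of $M_k$, and $m=\sum_kw_km_k$. Let $\Pi$ be the joint prior of the model label and all parameters. A *hypothesis* is any event $A$ with $\Pi(A)>0$, such as a model, a family of models or the sign of a coefficient. Its posterior probability is $m_A(y)/m(y)$, where $m_A(y)=\int_A\phi(y-\mu)\,d\Pi$.

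We call $M_k$ *linear* if $\mu\sim\mathcal N(a_k,\Gamma_k)$, where $\Gamma_k$ may be singular. Its smoother matrix and fitted values are

$$H_k=\Gamma_k(I+\Gamma_k)^{-1},\qquad \hat y_k=a_k+H_k(y-a_k).$$

This covers ridge and Gaussian process regression. Zellner's $g$-prior has $a_k=0$ and $H_k=\kappa P_k$, where $\kappa=g/(1+g)$ and $P_k$ projects onto the covariates of $M_k$.

### Expanding the model set

An *expansion* adds a model $M_0$ with a continuous marginal likelihood $m_0$. For some $Z\ge1$ it gives prior probability $1-1/Z$ to $M_0$ and $w_k/Z$ to $M_k$. Several added models, or a continuum of them, can be merged into one $M_0$. With $\bar m=m+(Z-1)m_0$, every hypothesis about the original models has

$$p(A\mid y)=\frac{m_A(y)}{\bar m(y)},\qquad\text{and}\qquad Z=\int\bar m(y)\,dy.$$

Conversely, every continuous integrable $\bar m\ge m$ defines an expansion. We call $Z$ its *price*. The unexpanded list has $Z=1$.

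The price also controls what is lost if the original list was adequate. When $y$ is drawn from $m$, we have $\mathrm E(\bar m/m)=Z$, so Jensen's inequality gives

$$\mathrm E\,p(M_0\mid y)\le 1-1/Z.\tag{2}$$

### Measuring overconfidence

The data-generating process is

$$M_*:\qquad y\sim\mathcal N(\mu_*,\Sigma_*),\qquad \Sigma_*\preceq\sigma_*^2I,\tag{3}$$

with $\mu_*$ unrestricted. Thus $\sigma_*^2$ is the variance ratio of [2]. We express the evidence against $A$ on the scale of normal standard deviations:

$$r_A(y)=\sqrt{-2\log p(A\mid y)}.$$

Reporting $r_A=5$ is misleading if $r_A$ varies by ten between replications.

**Definition 1.** The *overconfidence index* of a list, expanded or not, is

$$\mathrm{OC}=\sup_A\ \sup_{y\ne y'}\frac{(r_A(y)-r_A(y'))^2}{\|y-y'\|^2},$$

where $A$ ranges over the hypotheses about the original models.

**Lemma 1.** *The index is the smallest $L\in[0,\infty]$ such that $\mathrm{Var}(r_A(y))\le L\sigma_*^2$ for every hypothesis and every process (3). Suppose that $\mathrm{OC}\le L$ and $0<\epsilon<\delta<1$, and put*

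$$d=\frac{\sqrt{2\log(1/\epsilon)}-\sqrt{2\log(1/\delta)}}{\sigma_*\sqrt L}.$$

*Then, with $\Phi$ the standard normal distribution function,*

$$\Pr\{p(A\mid y)\ge\delta\}\,\Pr\{p(A\mid y)\le\epsilon\}\le\Phi(-d/2)^2.$$

*For $\delta=1-\epsilon$, the chance that two independent datasets give probability at least $1-\epsilon$ to different original models is at most $4\Phi(-d/2)^2$.*

## Curing overconfidence in Gaussian regression models

### Arbitrary priors

We first determine when the unexpanded list is overconfident. Let

$$\Lambda=\sup_y\lambda_{\max}\{\mathrm{Cov}(\mu\mid y)\},$$

where the covariance is taken under the model-averaged posterior. Boundedness of such tilted covariances is called semi-log-concavity in [13].

**Theorem 1.** *For any list of models of the form (1),*

$$\Lambda/4\le \mathrm{OC}\le\Lambda.$$

*Moreover, let $0<\Lambda'<\Lambda$, $0<\epsilon<1/2$ and $\sigma_*>0$. There are a hypothesis $A$ and a process (3), with $\Sigma_*$ of rank one, under which each of the events $p(A\mid y)\ge1-\epsilon$ and $p(A\mid y)\le\epsilon$ has probability at least*

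$$\Phi\Big(-\frac{C\log(4/\epsilon)}{\sigma_*\sqrt{\Lambda'}}\Big),$$

*where $C$ is a universal constant.*

For two linear models with posterior probabilities $p_1$ and $p_2$,

$$\mathrm{Cov}(\mu\mid y)=p_1H_1+p_2H_2+p_1p_2(\hat y_1-\hat y_2)(\hat y_1-\hat y_2)^T.$$

The within-model part is at most $I$, so only disagreement between the fits can make $\Lambda$ large. Under $g$-priors and $\Sigma_*=\sigma_*^2I$,

$$\mathrm E\|\hat y_1-\hat y_2\|^2=\|(H_1-H_2)\mu_*\|^2+\sigma_*^2\|H_1-H_2\|_F^2.$$

These are the first two causes found in [2]. For two non-nested models with a common $g$, the matrix $H_1-H_2$ is indefinite. The fits can then be arbitrarily far apart while $p_1=p_2$, so $\mathrm{OC}=\infty$.

### Linear models

For linear models and $L>1$, define

$$\bar m_L(y)=\min_{z\in\mathbb R^n}\ \sum_{k=1}^Kw_km_k(y)\exp\Big\{\tfrac12(\hat y_k-z)^T(LI-H_k)^{-1}(\hat y_k-z)\Big\}.\tag{4}$$

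This is the model-averaged marginal likelihood, raised at datasets for which no single fit $z$ is close to those of all plausible models. The new model probabilities $w_km_k(y)/\bar m_L(y)$ require one smooth convex minimization. The constant $Z$ need not be computed.

Let $\rho=\max_{j\ne k}\int\sqrt{m_jm_k}\le1$ be the largest overlap between two models, and put

$$L_g=\Big(1+\frac1g-\frac1{\log(1+g)}\Big)^{-1}\in(1,2).$$

**Theorem 2.** *Let $M_1,\dots,M_K$ be linear models and set $L_0=2$. If all use a $g$-prior with the same $g$, one may instead set $L_0=L_g$. If all $H_k$ are equal, one may set $L_0=1$. Let $N\ge2$ be an integer and let*

$$L\ge L_N:=\frac{N}{N-1}L_0.$$

*Then $\log\bar m_L(y)-(L-1)\|y\|^2/2$ is concave, and $\bar m_L$ defines an expansion with $\mathrm{OC}\le L$ and*

$$Z\le1+\rho^{\frac2N\left(1-\frac{L_N}{L}\right)}\Big\{\Big(\sum_kw_k^{1/N}\Big)^N-1\Big\}\le K^{N-1}.\tag{5}$$

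For $L>2$, the choice $N=\lceil L/(L-2)\rceil$ gives $Z\le K^{\lceil2/(L-2)\rceil}$. Neither the distance between the fits nor the non-shared degrees of freedom appears in this bound or in the bound on the index. Of the three causes in [2], only the variance ratio remains, through Lemma 1. For example, $g=100$ and $N=10$ give $L_N\approx1.40$. With $L=L_N$ and $\sigma_*=1$, two replications then give probability $0.99$ to different original models with chance below $0.05$, for every $n$, $K$ and $\mu_*$.

The factor involving $\rho$ shows that the cure is cheap when the models are far apart. Consider two models with fixed means at distance $D$, so that $\rho=e^{-D^2/8}$. Their index is at least $D^2/16$ by Theorem 1. Theorem 2 with $N=2$ reduces it to at most $4$ by adding a model of prior probability at most $e^{-D^2/16}$.

**Remark 1.** A clear winner keeps its probability. Taking $z=\hat y_k$ in (4) gives

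$$\frac1{p(M_k\mid y)}\le1+\sum_{j\ne k}\frac{w_jm_j(y)}{w_km_k(y)}\exp\Big\{\frac{\|\hat y_j-\hat y_k\|^2}{2(L-1)}\Big\}.$$

Also, for fixed $K$ and $L>L_N$, (2) and (5) show that the added model disappears under the original prior as $\rho\to0$.

**Remark 2.** The price can stay bounded for exponentially many models. In regression on all subsets $S$ of $p$ covariates, take $w_S\propto p^{-2|S|}$. Then $(\sum_S\sqrt{w_S})^2\le(1+1/p)^{2p}\le e^2$. Hence $\mathrm{OC}\le4$ is attained at price at most $e^2$, for every $p$ and every design.

The added model can also be chosen as a regression. It then moves part of the noise into its mean, in the manner of a model discrepancy term [14].

**Corollary 1.** *For linear models and $L=2N/(N-1)$, there is an expansion with $Z\le K^{N-1}$ in which $M_0$ has the form $y=\mu'+\varepsilon'$ with $\varepsilon'\sim\mathcal N(0,I/(2L))$. Its index is at most $4L-2$, even when hypotheses involving $M_0$ and $\mu'$ are included.*

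### Nonlinear models

The applications in [2] have Gaussian likelihoods whose means or covariances depend nonlinearly on the parameters. The next result covers such models on compact parameter sets.

**Corollary 2.** *Suppose that each of $K$ models has likelihood $\mathcal N(a_\theta,\Sigma_\theta)$ with $\theta\in[0,1]^p$, $\Sigma_\theta\succeq I$ and an arbitrary prior. Suppose that $\|a_\theta-a_{\theta'}\|$ and $\|\Sigma_\theta-\Sigma_{\theta'}\|_{\rm op}$ are at most $B\|\theta-\theta'\|_\infty$ for some $B>0$. For every integer $N\ge2$ there is an expansion with*

$$\mathrm{OC}\le\frac{2N}{N-1},\qquad \log Z\le2+(N-1)\big(\log K+p\log\lceil nB\rceil\big).$$

When $B$ is polynomial in $n$, the additional cost has the order of the usual BIC penalty.

### Limits of model expansion

**Theorem 3.** *In each of the following lists the prior model probabilities are equal.*

*i) Let $L>2$ and $\eta>0$. For all large $K$ there are $K$ regressions with a common $g$-prior for which every expansion with $\mathrm{OC}\le L$ has*

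$$Z\ge K^{2/(L-2)-\eta}.$$

*ii) Let $g>0$ and $L<L_g$. There is $c>0$ such that, for all large $p$ and any two nested $g$-prior regressions differing by $p$ dimensions, every expansion with $\mathrm{OC}\le L$ has $Z\ge e^{cp}$.*

*iii) Consider $K$ single-covariate $g$-prior regressions with orthogonal covariates. Add any models of the form (1). If the enlarged list has index at most $L$, where $L\ge1$ and hypotheses about the added models are included, then*

$$\log Z\ge\frac{\kappa(\log K)^2}{800L}-1.1\log K-\frac12\log(1+g).$$

Part i shows that the exponent $N-1$ in (5) is exact at $L=2N/(N-1)$.

Part ii shows that $L_g$ is the exact threshold for a dimension-free cure under $g$-priors. Below it, the log price grows at least linearly in $p=\|H_1-H_2\|_F^2/\kappa^2$, the non-shared degrees of freedom of [2]. Since $L_g\to2$ as $g\to0$, the threshold for linear models in general is $2$.

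Part iii concerns continuous model expansion in its usual form. Take, for example, $g=n=K$. Filling the gaps with more regressions having the same error variance then costs more than any power of $K$ if the result is to have a bounded index. By Corollary 1, a smaller error variance in the added model restores a polynomial price.

## Discussion and Conclusion

Overconfidence in Gaussian regression can be traced to a missing model. That model has an explicit marginal likelihood, and for linear models its prior cost is bounded in terms of the prior model probabilities alone.

The cure leaves Bayes factors between the original models as variable as before. What changes is their conversion into probabilities. When the data fall between well-separated models, the posterior favors $M_0$, and the reproducible conclusion is that none of the listed models is adequate.

Some questions remain. When $2/(L-2)$ is not an integer, our upper and lower exponents differ by rounding. We have no upper bound matching Theorem 3 iii. Finally, the guarantees weaken with the variance ratio $\sigma_*^2$ and rely on the Gaussian error component in (1), so discrete data would need a different argument.

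## Appendix A: Proofs

### Preliminaries

For a hypothesis $A$, put

$$F_A(y)=\log\frac{m_A(y)}{\phi(y)}=\log\int_Ae^{y^T\mu-\|\mu\|^2/2}\,d\Pi.$$

This function is smooth and convex, with gradient $\mathrm E(\mu\mid A,y)$ and Hessian $\mathrm{Cov}(\mu\mid A,y)$. Put $F_k=\log(m_k/\phi)$, so that $F_{M_k}=F_k+\log w_k$, and put $\bar F=\log(\bar m/\phi)$. Then $r_A^2/2=\bar F-F_A$.

**Lemma 2.** *Let $0<L<\infty$.*

*i) If $\bar F(y)-L\|y\|^2/2$ is concave, then $\mathrm{OC}\le L$.*

*ii) If $\mathrm{OC}\le L$, then $\bar F$ is differentiable almost everywhere. At each point of differentiability, every hypothesis satisfies*

$$\bar F\ge F_A+\frac{\|\nabla\bar F-\nabla F_A\|^2}{2L},\tag{6}$$

*and every finite family of hypotheses and probability vector $\lambda$ satisfy*

$$\bar F\ge\sum_i\lambda_iF_{A_i}+\frac1{4L}\sum_{i,j}\lambda_i\lambda_j\|\nabla F_{A_i}-\nabla F_{A_j}\|^2.\tag{7}$$

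*Proof.* Let $u=\bar F-F_A\ge0$. Part i is the classical estimate for the square root of a nonnegative function. Since $u-L\|\cdot\|^2/2$ is concave, for each $y$ there is $v$ with

$$0\le u(y+x)\le u(y)+v^Tx+L\|x\|^2/2\quad\text{for all }x.$$

Taking $x=-v/L$ gives $\|v\|^2\le2Lu(y)$. Hence $2u(y+x)\le(\sqrt{2u(y)}+\sqrt L\|x\|)^2$.

In part ii, $\bar F=F_A+r_A^2/2$ is locally Lipschitz and therefore differentiable almost everywhere. We have $|u(y+x)-u(y)|\le\sqrt L\,r_A(y)\|x\|+L\|x\|^2/2$. At a point of differentiability this gives $\|\nabla u\|^2\le2Lu$, which is (6). To obtain (7), average (6) and use $\min_z\sum_i\lambda_i\|z-v_i\|^2=\frac12\sum_{i,j}\lambda_i\lambda_j\|v_i-v_j\|^2$. ∎

### Proof of Theorem 1

Here $\nabla^2\bar F=\mathrm{Cov}(\mu\mid y)$, so Lemma 2 i gives $\mathrm{OC}\le\Lambda$.

Suppose that $\mathrm{OC}\le L$. Fix $y$ and a unit vector $e$, and let $\xi=e^T\mu$. Applying (6) to $A=\{\pm(\xi-\mathrm E(\xi\mid y))\ge t\}$ gives $p(A\mid y)\le e^{-t^2/(2L)}$ for $t>0$. Integrating the two tails gives $\mathrm{Var}(\xi\mid y)\le4L$.

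For the last claim, choose $y_0$ and $e$ with $\mathrm{Var}(\xi\mid y_0)>\Lambda'$. Let $\pi_t$ be the posterior law of $\xi$ at $y_0+te$, so that $d\pi_t\propto e^{t\xi}d\pi_0$. Let $q_-(t)$ and $q_+(t)$ be its lower and upper quartiles.

Suppose that $q_+(t)-q_-(t)\le q$ for all $t$, where $q>0$. If $q_+(0)<x<\operatorname{ess\,sup}\xi$, continuity gives $t>0$ with $\pi_t(\xi\ge x)=1/2$. Then $x$ lies between the quartiles of $\pi_t$, so $\pi_t(|\xi-x|\le q)\ge1/2$ and $\pi_t(\xi>x+q)\le1/4$. Since $d\pi_0/d\pi_t$ is decreasing,

$$\pi_0(\xi>x+q)\le\tfrac12\pi_0(|\xi-x|\le q)\le\tfrac12\pi_0(\xi\ge x-q).$$

This is trivially true for $x\ge\operatorname{ess\,sup}\xi$ as well. Hence $\pi_0(\xi\ge q_+(0)+3jq)\le2^{-j}$ for $j=0,1,\dots$, and the left tail obeys the same bound. It follows that $\mathrm{Var}(\xi\mid y_0)\le C_0q^2$ for a universal $C_0$.

Some $\pi_t$ therefore has interquartile range greater than $q=\sqrt{\Lambda'/C_0}$. Let $A$ be the event that $\xi$ exceeds the midpoint of its quartiles. For $h>0$, the odds for $A$ under $\pi_{t+h}$ and the odds against $A$ under $\pi_{t-h}$ are both at least $e^{hq/2}/4$. They are at least $1/\epsilon$ when $h\ge(2/q)\log(4/\epsilon)$. Take $\mu_*=y_0+te$ and $\Sigma_*=\sigma_*^2ee^T$. ∎

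### Proof of Theorem 2

Clearly $\bar m_L\ge m$. Write $\bar F=\log(\bar m_L/\phi)$.

**Step 1: a variational formula.** We claim that

$$\bar F(y)=\max\ \sum_k\lambda_k\Big\{\log\frac{w_k}{\lambda_k}+F_k(y+x_k)-\frac L2\|x_k\|^2\Big\},\tag{8}$$

where the maximum is over probability vectors $\lambda$ and vectors $x_k$ with $\sum_k\lambda_kx_k=0$.

The function $F_k$ is quadratic, with gradient $\hat y_k$ and Hessian $H_k\prec I$. Therefore

$$\max_x\Big\{F_k(y+x)-z^Tx-\frac L2\|x\|^2\Big\}=F_k(y)+\frac12(\hat y_k-z)^T(LI-H_k)^{-1}(\hat y_k-z),$$

with maximizer $x_k(z)=(LI-H_k)^{-1}(\hat y_k-z)$. Subtracting $z^T\sum_k\lambda_kx_k=0$ and applying Jensen's inequality to the logarithm shows that each value of the objective in (8) is at most $\bar F(y)$.

For equality, take the minimizer $z$ in (4), which exists by coercivity. Set $x_k=x_k(z)$ and let $\lambda_k$ be proportional to the $k$th summand in (4). The first-order condition for $z$ is $\sum_k\lambda_kx_k=0$, so this choice is feasible, and it attains $\bar F(y)$.

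**Step 2: concavity.** The functions $G_k(v)=F_k(v)-L\|v\|^2/2$ are concave. Substituting $v_k=y+x_k$ in (8) gives

$$\bar F(y)-\frac L2\|y\|^2=\max_{\sum_k\lambda_kv_k=y}\ \sum_k\lambda_k\Big\{\log\frac{w_k}{\lambda_k}+G_k(v_k)\Big\}.$$

The objective is jointly concave in the variables $(\lambda_k,\lambda_kv_k)$, and the constraint is linear in them. The left side is thus concave and finite, hence continuous. Lemma 2 i gives $\mathrm{OC}\le L$. It remains to bound the integral.

**Step 3: reduction to $N$ models at a time.** For $\mathbf k=(k_1,\dots,k_N)$ and $\ell\ge1$, define

$$b^{\ell}_{\mathbf k}(y)=\phi(y)\max_{\xi_1+\dots+\xi_N=0}\exp\Big[\frac1N\sum_{i=1}^N\Big\{F_{k_i}(y+\xi_i)-\frac\ell2\|\xi_i\|^2\Big\}\Big].$$

Set $\ell=L(N-1)/N\ge L_0$. Fix $y$ and the maximizer $(\lambda,x)$ from Step 1. Draw the entries of $\mathbf J=(J_1,\dots,J_N)$ independently from $\lambda$, and put

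$$\xi_i=x_{J_i}-\frac1{N-1}\sum_{j\ne i}x_{J_j}.$$

Since $\mathrm E\,x_{J_i}=0$,

$$\sum_i\xi_i=0,\qquad \mathrm E(\xi_i\mid J_i)=x_{J_i},\qquad \ell\,\mathrm E\|\xi_i\|^2=L\sum_k\lambda_k\|x_k\|^2.$$

Convexity of the $F_k$ gives $\mathrm EF_{J_i}(y+\xi_i)\ge\sum_k\lambda_kF_k(y+x_k)$. By (8) and Jensen's inequality,

$$\log\bar m_L(y)\le\frac1N\,\mathrm E\log\Big\{b^\ell_{\mathbf J}(y)^N\prod_i\frac{w_{J_i}}{\lambda_{J_i}}\Big\}\le\frac1N\log\sum_{\mathbf k}b^\ell_{\mathbf k}(y)^N\prod_iw_{k_i}.$$

The $N$th root is subadditive, so

$$\bar m_L(y)\le\sum_{\mathbf k}b^\ell_{\mathbf k}(y)\prod_iw_{k_i}^{1/N}.\tag{9}$$

**Step 4: $\int b^{L_0}_{\mathbf k}\le1$.** Let $Q_i=I-H_{k_i}$ be the precision matrix of $m_{k_i}$. Put $T_i=(L_0I-H_{k_i})^{-1}$ and $\bar T=N^{-1}\sum_iT_i$. When $\sum_i\xi_i=0$, we have $\prod_i\phi(y+\xi_i)^{1/N}=\phi(y)\exp(-\sum_i\|\xi_i\|^2/(2N))$. Hence

$$b^{L_0}_{\mathbf k}(y)=e^{-q(y)}\prod_i\det(Q_i/2\pi)^{1/(2N)},$$

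where

$$q(y)=\min_{\sum_i\xi_i=0}\frac1{2N}\sum_i\Big\{(y+\xi_i-a_{k_i})^TQ_i(y+\xi_i-a_{k_i})+(L_0-1)\|\xi_i\|^2\Big\}.$$

The function $q$ is a nonnegative quadratic polynomial. To find its Hessian, set the $a_{k_i}$ to zero and substitute $v_i=y+\xi_i$. The objective becomes $(2N)^{-1}\sum_iv_i^TT_i^{-1}v_i-(L_0-1)\|y\|^2/2$, and the constrained minimizer is $v_i=T_i\bar T^{-1}y$. The Hessian is therefore

$$Q=\bar T^{-1}-(L_0-1)I.$$

It is positive definite, because $T_i\preceq(c+L_0-1)^{-1}I$ for some $c>0$ and all $i$. Since $q\ge0$, we have $\int e^{-q}\le\det(Q/2\pi)^{-1/2}$. With $\psi(t)=\log(1/t-L_0+1)$, this gives

$$2\log\int b^{L_0}_{\mathbf k}\le\frac1N\sum_i\mathrm{tr}\,\psi(T_i)-\mathrm{tr}\,\psi(\bar T).\tag{10}$$

We check that the right side is nonpositive in each of the three cases.

*Equal smoothers.* All $T_i$ equal $\bar T$, so it is zero.

*The case $L_0=2$.* The spectra lie in $[1/2,1)$, where $\psi''(t)=t^{-2}-(1-t)^{-2}\le0$. For an orthonormal eigenbasis $(e_j)$ of $\bar T$, two applications of Jensen's inequality give

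$$\mathrm{tr}\,\psi(\bar T)\ge\frac1N\sum_{i,j}\psi(e_j^TT_ie_j)\ge\frac1N\sum_i\mathrm{tr}\,\psi(T_i).$$

*The case $L_0=L_g$.* Each $T_i$ has eigenvalues in $\{t_0,t_1\}$, where $t_0=1/L_g$ and $t_1=1/(L_g-\kappa)$. The spectrum of $\bar T$ lies in $[t_0,t_1]$. Let $\chi$ be the affine function that agrees with $\psi$ at $t_0$ and $t_1$. By the definition of $L_g$, its slope is

$$-\log(1+g)\,\frac{L_g(L_g-\kappa)}{\kappa}=-L_g^2=\psi'(t_0).$$

Also $\psi(t)=\log(1-(L_g-1)t)-\log t$ has $\psi'''<0$. For $t\in[t_0,t_1]$, the Hermite remainder formula gives an intermediate point $\tilde t$ with

$$\psi(t)-\chi(t)=\tfrac16\psi'''(\tilde t)(t-t_0)^2(t-t_1)\ge0.$$

Thus $\mathrm{tr}\,\psi(\bar T)\ge\mathrm{tr}\,\chi(\bar T)=N^{-1}\sum_i\mathrm{tr}\,\psi(T_i)$.

**Step 5: the gain from separation.** Let $s=L_0/\ell=L_N/L\in(0,1]$. Writing $\xi=s\xi'$, we have

$$F_k(y+\xi)\le(1-s)F_k(y)+sF_k(y+\xi'),\qquad \ell\|\xi\|^2=sL_0\|\xi'\|^2.$$

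Hence $b^\ell_{\mathbf k}\le(\prod_im_{k_i}^{1/N})^{1-s}(b^{L_0}_{\mathbf k})^s$. Hölder's inequality and Step 4 give

$$\int b^\ell_{\mathbf k}\le\Big(\int\prod_im_{k_i}^{1/N}\Big)^{1-s}.$$

The right side is $1$ if all $k_i$ are equal. Otherwise, another application of Hölder's inequality bounds it by $\rho^{2(1-s)/N}$. In (9), the constant tuples have total weight $1$ and all tuples together have weight $(\sum_kw_k^{1/N})^N\le K^{N-1}$. Integrating (9) proves (5). ∎

### Proof of Corollary 1

Let $v=1/(2L)$ and $\tau=1-v$. Write each original model as $y=\mu'+\varepsilon'$, where $\varepsilon'\sim\mathcal N(0,vI)$ and $\mu'\mid\mu\sim\mathcal N(\mu,\tau I)$. Let $f$ be the model-averaged prior density of $\mu'$.

Apply Theorem 2 to $\mu'/\sqrt\tau$ in place of $y$. This gives $\bar f\ge f$, with integral $Z\le K^{N-1}$, such that $\log\bar f(\mu')-(L-1)\|\mu'\|^2/(2\tau)$ is concave. Give $M_0$ the prior proportional to $\bar f-f$, adding nothing if $Z=1$.

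The posterior of $\mu'$ in the enlarged list is strongly log-concave with parameter $1/v-(L-1)/\tau=1/(2v\tau)$. By the Brascamp–Lieb inequality [15], a density $e^{-V}$ with $V-\alpha\|\cdot\|^2/2$ convex has covariance at most $I/\alpha$. Thus $\mathrm{Cov}(\mu'\mid y)\preceq2v\tau I$. Apply Theorem 1 to the enlarged list with data $y/\sqrt v$. On the original scale, the index is at most $2v\tau/v^2=4L-2$. ∎

### Proof of Corollary 2

Divide each parameter cube into $\lceil nB\rceil^p$ equal cells. Choose a point $\theta_c$ in each cell $c$, and let $f_c$ be the density of $\mathcal N(a_{\theta_c},\Sigma_{\theta_c}+2I/n)$. For $\theta\in c$, put $D=\Sigma_{\theta_c}+2I/n-\Sigma_\theta$ and $h=a_\theta-a_{\theta_c}$. Then $I/n\preceq D\preceq3I/n$ and $\|h\|\le1/n$.

The inequality $(x+h)^T(\Sigma_\theta+D)^{-1}(x+h)\le x^T\Sigma_\theta^{-1}x+h^TD^{-1}h$ yields

$$\frac{\mathcal N(y;a_\theta,\Sigma_\theta)}{f_c(y)}\le(1+3/n)^{n/2}e^{1/(2n)}\le e^2.$$

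Hence $m\le e^2\sum_c\Pi(c)f_c$. Each $f_c$ is the marginal likelihood of a linear model. Apply Theorem 2 to these models with weights $\Pi(c)$ and $L=2N/(N-1)$, and multiply the resulting function by $e^2$. The product dominates $m$ and has the stated integral bound. Lemma 2 i bounds the index. ∎

### Proof of Theorem 3

**Part i.** Let $n=Kp$ and split $y$ into blocks $y^{(1)},\dots,y^{(K)}$ of length $p$. Let $P_k$ project onto block $k$, and take $\kappa=a\sqrt{2/p}$ for a fixed $a>0$ and large $p$. Then

$$F_k=\frac\kappa2\|y^{(k)}\|^2+\frac p2\log(1-\kappa).$$

Draw $y$ from $\phi$ and let $p\to\infty$. The $F_k$ converge jointly in distribution to $a\zeta_k-a^2/2$, with independent standard normal $\zeta_k$. The gradients $\nabla F_k$ are orthogonal, and their squared norms converge in probability to $2a^2$.

Fix an integer $J\ge2$ and put $\beta=1-2(1-1/J)/L>0$. Apply (7), with equal weights, to the $J$ models with the largest $F_k$. Its last term converges to $(1-1/J)a^2/L$. Let $Z_p$ be the infimum of $Z=\int e^{\bar F}\phi$ over expansions with $\mathrm{OC}\le L$. Since the bound (7) does not depend on the expansion, for each $t>0$ we obtain

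$$\liminf_{p\to\infty}Z_p\ge\frac1K\,e^{at-\beta a^2/2}\,\Pr(\text{at least $J$ of the $\zeta_k$ exceed }t).$$

Take $t^2=2(1-1/J)\log K$ and $a=t/\beta$. The probability tends to one as $K\to\infty$, because $K\Phi(-t)\to\infty$. The remaining factor is $K^{(1-1/J)/\beta-1}$, whose exponent tends to $2/(L-2)$ as $J\to\infty$. Choose $J$, then $K$, then $p$ large.

**Part ii.** We may assume $1\le L<L_g$. Choose $\lambda\in(0,1)$ with $\ell=L/(1-\lambda)<L_g$. Let $M_1$ be the smaller model. At a point $y$ where $\bar F$ is differentiable and $R=\|(P_2-P_1)y\|>0$, put

$$e=\frac{(P_2-P_1)y}{R},\qquad h=\frac{\kappa^{3/2}R}{\ell-\kappa}.$$

Given $y$, the variable $e^T\mu$ is zero under $M_1$ and has law $\mathcal N(\kappa R,\kappa)$ under $M_2$. Let

$$A=M_2\cap\{e^T\mu\ge\kappa R+\sqrt\kappa\,h\}.$$

This choice is permitted because (7) holds at $y$ for all hypotheses simultaneously. We have $\|\nabla F_A-\nabla F_{M_1}\|\ge\kappa R+\sqrt\kappa h$ and

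$$F_A-F_{M_1}=\frac{\kappa R^2}2-\frac p2\log(1+g)+\log\Phi(-h).$$

Use $\log\Phi(-h)\ge-h^2/2-h-2$, and apply (7) to $M_1$ and $A$ with weights $1-\lambda$ and $\lambda$. After substituting for $h$ in the quadratic terms,

$$\bar F-F_{M_1}\ge\lambda\Big\{\frac{\kappa\ell}{\ell-\kappa}\frac{R^2}2-\frac p2\log(1+g)-h-2\Big\}.$$

The condition $\ell<L_g$ says exactly that $\kappa\ell/(\ell-\kappa)>\log(1+g)$. Under $m_1$, $R^2$ is $\chi^2_p$, so the right side divided by $p$ converges in probability to a positive constant. The result follows from $Z=\frac12\int e^{\bar F-F_{M_1}}m_1$.

**Part iii.** Let $e_1,\dots,e_K$ be the normalized covariates, and put $s=2\sqrt L\ge2$. By Theorem 1, the enlarged list has $\mathrm{Cov}(\mu\mid y)\preceq s^2I$ for all $y$. We can write $e^{\bar F(y)}=\int e^{y^T\mu-\|\mu\|^2/2}d\nu$ for a measure $\nu$ of mass $Z$. Since $\bar m\ge m$,

$$-\tfrac12\log(1+g)\le\bar F(0)\le\log Z.$$

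Put $R=\log Z+\frac12\log(1+g)$. If $R>\sqrt K/2$, the claim holds because $\sqrt K/2\ge(\log K)^2/800$. Assume that $R\le\sqrt K/2$. We have

$$\mathrm E(e^{\|\mu\|^2/2}\mid y=0)=Ze^{-\bar F(0)}\le e^R,$$

so $\mathrm E(\|\mu\|^2\mid y=0)\le2R$. For some $k$, the variable $\xi=e_k^T\mu$ therefore satisfies $\mathrm E(\xi^2\mid y=0)\le K^{-1/2}$.

Let $f(t)=\bar F(te_k)$, and write $\mathrm E_t$ for the posterior expectation at $y=te_k$. Then $f$ is convex, $f'(t)=\mathrm E_t\xi$ and $|f'(0)|<s$. Suppose that $f'(t)=s$ for some $t>0$. Then $\mathrm E_t\xi^2\le2s^2$, so

$$\mathrm E_t(\xi\,1\{0\le\xi\le4s\})\ge s-\frac{2s^2}{4s}\ge1.$$

By Jensen's inequality, $\mathrm E_t(\xi^2\,1\{0\le\xi\le4s\})\ge1$ as well. Since $f(t)-f(0)\ge-st$,

$$K^{-1/2}\ge\mathrm E_0\xi^2=e^{f(t)-f(0)}\,\mathrm E_t(\xi^2e^{-t\xi})\ge e^{-5st}.$$

Thus $t\ge T:=(\log K)/(10s)$. It follows that $f'\le s$ on $[0,T]$, and so $f(T)\le\log Z+0.1\log K$. On the other hand, $\bar m\ge m_k/K$ gives

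$$f(T)\ge\frac{\kappa T^2}2-\frac12\log(1+g)-\log K.$$

Combining the two bounds, with $T^2=(\log K)^2/(400L)$, proves the claim. ∎

### Proof of Lemma 1

We use two standard facts about a standard Gaussian vector $\zeta$ [16]. The Poincaré inequality states that a $c$-Lipschitz function of $\zeta$ has variance at most $c^2$. The isoperimetric inequality implies that two sets at distance at least $d$, with probabilities $\Phi(a)$ and $\Phi(b)$, satisfy $a+b\le-d$.

If $\mathrm{OC}\le L$, then $r_A(\mu_*+\Sigma_*^{1/2}\zeta)$ is $\sigma_*\sqrt L$-Lipschitz in $\zeta$, which gives the variance bound. Conversely, assume the variance bound. The function $x\mapsto\mathrm E\,r_A(x+s\zeta)$ has gradient $s^{-1}\mathrm{Cov}(r_A(x+s\zeta),\zeta)$, of norm at most $\sqrt L$. It converges to the continuous function $r_A$ as $s\to0$, so $\mathrm{OC}\le L$.

In terms of $\zeta$, the events $p(A\mid y)\ge\delta$ and $p(A\mid y)\le\epsilon$ are at distance at least $d$. Since $\log\Phi$ is increasing and concave, the product of their probabilities is at most $\Phi(-d/2)^2$.

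Finally, form a random set $S$ of original models by including each independently with probability $1/2$. Suppose that $y$ and $y'$ give probability at least $1-\epsilon$ to different original models. With probability $1/4$, $S$ contains the first and not the second, and then $p(S\mid y)\ge1-\epsilon$ and $p(S\mid y')\le\epsilon$. Apply the product bound to each nonempty $S$ and average. ∎
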